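# The convergence threshold of Secant Broyden Class-type methods on a fixed matrix algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we study the Secant $\mathcal L$QN methods, which project the Hessian approximation onto a fixed matrix algebra $\mathcal L$ before applying a Broyden update with parameter $0<\phi<1$. To each uniformly convex $f$ with bounded Hessian we associate an explicit threshold $\phi^*(f,\mathcal L)$. Below it, the method converges with every Wolfe line search. Above it, under a mild condition satisfied by all analytic $f$, there are open sets of initial data from which the iterates converge to a nonstationary point. This happens with arbitrarily accurate inexact line searches. It also happens with unit steps, which then satisfy the strong Wolfe conditions for any curvature constant at least $1/2$. With exact line search, instead, the method always converges. On quadratics $\phi^*=1-\gamma^2$, where $\gamma$ is a strengthened Cauchy–Schwarz constant of the Hessian.

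## 1 Introduction

In order to minimize $f:\mathbb R^n\to\mathbb R$ at a low cost per step, the $\mathcal L$QN methods of [8] apply the BFGS formula to the projection $\mathcal L_{B_k}$ of the Hessian approximation $B_k$ onto a matrix algebra $\mathcal L$. For diagonal matrices, related recursions appear in [10]. Cipolla, Di Fiore and Zellini [6] extend the scheme to the restricted Broyden class,
$$B_{k+1}=\Phi(\tilde B_k,s_k,y_k,\phi),\qquad 0\le\phi<1,$$
where $\tilde B_k$ approximates $B_k$. The search direction is $-B_k^{-1}g_k$ in the Secant version and $-\tilde B_k^{-1}g_k$ in the Non Secant one.

For convex $f$ that is bounded below and has bounded Hessian, it is proved in [6] that the Non Secant version with Wolfe steps satisfies $\liminf\|g_k\|=0$ if
$$\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k,\qquad \det\tilde B_k\ge\det B_k. \tag{I}$$
For the Secant version, Theorem 1 of [6], which generalizes [5], also requires
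$$\frac{\|B_ks_k\|}{s_k^TB_ks_k}\le\frac{\|\tilde B_ks_k\|}{s_k^T\tilde B_ks_k}. \tag{II}$$
Projections always satisfy (I). Condition (II) is enforced in [6] by constructing a new algebra at every step. The convergence of the remaining Secant methods is left undecided there, and the study of $\phi\in(0,1)$ is proposed as future work. The question matters because, with a fixed algebra and $\phi=0$, the Secant version is the better performer in the experiments of [2, 4].

The contribution of this work is to determine how far (II) can be dispensed with when the algebra is fixed, $0<\phi<1$, and $f$ is uniformly convex with bounded Hessian. With $\phi^*$ defined in (3), we prove the following.

- The method converges if $\phi<\phi^*$ and the steps satisfy the Wolfe conditions. With exact line search it converges for every $\phi$ (Theorem 1).
- If $\phi>\phi^*$ and $f$ satisfies Assumption 2, for example if it is analytic, the method can converge to a nonstationary point from an open set of initial data (Theorem 2).
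- On quadratics $\phi^*=1-\gamma^2$, which is less than $1$ unless the Hessian belongs to $\mathcal L$ (Theorem 3).

In particular, for every $\phi\in(0,1)$, Theorem 1 of [6] is false without (II), already for a quadratic in two variables.

Earlier failures of quasi-Newton methods concern nonconvex [7] or nonsmooth [1] functions, or the endpoint $\phi=1$. The closest result known to us is that of Liu, Wang, Wen, Yuan and Zhang [11]. They construct uniformly convex functions with non-Lipschitz Hessian on which the DFP iterates, with strong Wolfe steps, accumulate on a circle. Here, instead, the function is given in advance, and both the full memory method [3] and the Non Secant method converge on it with the same $\phi$.

## 2 Notation and preliminaries

Throughout, $n\ge2$ and $0<\phi<1$. We write pd for real symmetric positive definite, $\preceq$ for the Loewner order, and $\|v\|_A^2=v^TAv$. The symbol $[v]_i$ denotes the $i$-th entry of a vector or of a diagonal matrix, and $\operatorname{diag}B$ is the diagonal part of $B$. The positive constants $c,C$ may change from line to line and never depend on the iteration index.

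### 2.1 Matrix algebras and the Secant scheme

Given a real orthogonal $U$, let $\mathcal L=\operatorname{sd}U$ be the algebra of the matrices diagonalized by $U$. The Frobenius projection onto it is $\mathcal L_B=U\operatorname{diag}(U^TBU)U^T$. Put $g=\nabla f$, $G=\nabla^2f$ and $g_k=g(x_k)$.

**Algorithm 1 (Secant $\mathcal L$QN).** Given $x_0$ and $B_0$ pd, repeat while $g_k\neq0$:

1. $d_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\lambda_kd_k$, with $\lambda_k>0$;
2. $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$;
3. $D_k=\mathcal L_{B_k}$ and $B_{k+1}=\Phi(D_k,s_k,y_k,\phi)$.

Here
$$\Phi(D,s,y,\phi)=D-\frac{Dss^TD}{s^TDs}+\frac{yy^T}{y^Ts}+\phi\,(s^TDs)\,vv^T,\qquad v=\frac y{y^Ts}-\frac{Ds}{s^TDs}.$$
The Wolfe conditions, with $0<\alpha<1/2$ and $\alpha<\beta<1$, are
$$f(x_{k+1})\le f(x_k)+\alpha g_k^Ts_k,\qquad \mu_k:=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}\le\beta. \tag{1}$$
They are called strong if also $|\mu_k|\le\beta$. Exact line search means $\mu_k=0$.

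### 2.2 Assumptions on $f$ and the threshold

**Assumption 1.** $f\in C^2(\mathbb R^n)$ and $mI\preceq G(x)\preceq MI$ for all $x$, with $m>0$.

We denote the minimizer by $x_*$ and put $K=(M+m)^2/(4Mm)$. All the $B_k$ are pd, and each value $\mu_k<1$ is produced by exactly one $\lambda_k>0$. Moreover,
$$\sum_k (g_k^Ts_k)^2/\|s_k\|^2<\infty \tag{2}$$
both for Wolfe steps (Zoutendijk's theorem [12, Theorem 3.2]) and for exact steps. In the latter case each term is at most $2M(f(x_k)-f(x_{k+1}))$.

**Definition 1.** The threshold of $f$ and $\mathcal L=\operatorname{sd}U$ is
$$\phi^*=\inf\left\{\left(\frac{u^TG(x)u}{\sum_i\big|[U^Tu]_i\,[U^TG(x)u]_i\big|}\right)^2:\ g(x)\ne0,\ \|u\|=1,\ g(x)^Tu=0\right\}. \tag{3}$$

The next assumption is needed only for the negative results.

**Assumption 2.** $G$ is locally Lipschitz, and no column of $U$ is parallel to $G(x)^{-1}g(x)$ for all $x$ in a nonempty open set.

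**Remark 1.** Every real analytic $f$ satisfying Assumption 1 also satisfies Assumption 2. Indeed, parallelism on an open set would extend to $\mathbb R^n$, whereas the Jacobian of $G^{-1}g$ at $x_*$ is the identity.

By the change of variables $x\mapsto U^Tx$, **we take $U=I$ in all proofs**, so that $D_k=\operatorname{diag}B_k$.

### 2.3 The update in normalized form

Let $G_k=\int_0^1G(x_k+ts_k)\,dt$, so that $y_k=G_ks_k$, and set
$$u_k=\frac{s_k}{\|s_k\|},\qquad m_k=u_k^TG_ku_k,\qquad z_k=\frac{G_ku_k}{m_k},$$
$$q_k=u_k^TD_ku_k,\qquad b_k=u_k^TB_ku_k,\qquad T_k=\operatorname{tr}D_k=\operatorname{tr}B_k.$$
Then $u_k^Tz_k=1$ and $m_k\|z_k\|^2\le M$. The Kantorovich inequality gives $\|z_k\|^2\le K$. The update reads
$$B_{k+1}=\Psi(D_k,u_k,z_k)+m_kz_kz_k^T, \tag{4}$$
where, with $q=u^TDu$,
$$\Psi(D,u,z)=D-\frac{Duu^TD}{q}+\phi q\Big(z-\frac{Du}q\Big)\Big(z-\frac{Du}q\Big)^T.$$
We write $F=\operatorname{diag}\Psi$.

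**Lemma 1.** Let $D$ be diagonal and pd, $\|u\|=1$ and $u^Tz=1$. Put $w_i=[D]_i[u]_i^2/q$ and $t_i=[u]_i[z]_i$, so that $\sum w_i=\sum t_i=1$. Then
$$v^T\Psi v=(1-\phi)\min_{\theta\in\mathbb R}\|v-\theta u\|_D^2+\phi\|v-(z^Tv)u\|_D^2\quad\text{for all }v, \tag{5}$$
$$[F]_i=(1-w_i)[D]_i+\phi q\big([z]_i-[D]_i[u]_i/q\big)^2\le2[D]_i+2q[z]_i^2, \tag{6}$$
$$[F]_i[u]_i^2=qw_i+\frac q{1-\phi}\Big(\phi t_i^2-\big(\phi t_i+(1-\phi)w_i\big)^2\Big), \tag{7}$$
$$\operatorname{tr}F\le\operatorname{tr}D+q\,\frac{\phi\|z\|^2-1}{1-\phi}. \tag{8}$$
In particular, $D\mapsto F(D,u,z)$ is order preserving and homogeneous of degree one.

*Proof.* The quantity $\|v-\theta u\|_D^2$ exceeds its minimum $\|v\|_D^2-(u^TDv)^2/q$ by $q(\theta-u^TDv/q)^2$. Taking $\theta=z^Tv$ gives (5), and hence the last statement. Formula (6) follows from the definition and from $[D]_i^2[u]_i^2/q=w_i[D]_i$.

By expansion,
$$\Psi=D+\frac q{1-\phi}(\phi zz^T-aa^T),\qquad a=\phi z+(1-\phi)Du/q.$$
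This gives (7). It also gives (8), because $u^Ta=1$ implies $\|a\|\ge1$. ∎

## 3 Convergence below the threshold

**Theorem 1.** Let Assumption 1 hold. Suppose that either

(a) $\phi<\phi^*$ and the steps satisfy (1), or

(b) the line search is exact.

Then, for every $x_0$ and every pd $B_0$, Algorithm 1 terminates at $x_*$ or converges to it.

The main idea is to compare the curvature $q_k$, which drives the growth of the trace, with the curvature $b_k$, which measures progress. We first adapt the trace and determinant argument of [13, 3]. We consider infinite runs only, and put $R_k=\sum_{j=0}^k(1+b_j)$.

**Lemma 2.** Let Assumption 1 hold and let the steps be Wolfe or exact. If $T_k\le CR_k$ for all $k$, then $x_k\to x_*$.

*Proof.* The matrix $D_k^{-1/2}B_kD_k^{-1/2}$ has trace $n$ and least eigenvalue at most $b_k/q_k$. The product of its other eigenvalues is at most $(n/(n-1))^{n-1}<3$. Hence $\det B_k\le3(b_k/q_k)\det D_k$.

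The matrix $B_{k+1}$ dominates the BFGS update of $D_k$, whose determinant is $(m_k/q_k)\det D_k$. Therefore
$$\det B_{k+1}\ge\frac{m}{3b_k}\det B_k.$$
By (4) and (8),
$$T_{k+1}\le T_k+Cq_k+M. \tag{9}$$
As $q_k\le T_k$, the trace, and so the determinant, grows at most geometrically. It follows that $\prod_{j\le k}b_j\ge c^{k+1}$. The arithmetic-geometric mean inequality gives $S_k:=\sum_{j\le k}b_j\ge c(k+1)$, and thus $T_k\le CS_k$.

Since $g_k$ is parallel to $B_ku_k$,
$$\frac{(g_k^Tu_k)^2}{\|g_k\|^2}=\frac{b_k^2}{\|B_ku_k\|^2}\ge\frac{b_k}{T_k}\ge c\,\frac{b_k}{S_k}.$$
The series $\sum b_k/S_k$ diverges, because $\sum_{k=j+1}^lb_k/S_k\ge1-S_j/S_l$ and $S_l\to\infty$. By (2), $\liminf\|g_k\|=0$. Uniform convexity and the monotonicity of $f(x_k)$ give $x_k\to x_*$. ∎

**Remark 2.** Put $r_k=u_{k+1}-(z_k^Tu_{k+1})u_k$. From (4), (5) and (6),
$$\phi\|r_k\|_{D_k}^2\le b_{k+1},\qquad D_{k+1}\preceq2D_k+(2Kq_k+M)I. \tag{10}$$
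Since $\|u_{k+1}\|^2_{D_k}\le2Kq_k+2\|r_k\|_{D_k}^2$, we obtain
$$q_{k+1}\le C(q_k+1+b_{k+1}). \tag{11}$$

The next lemma is the self correcting property on which the theorem rests.

**Lemma 3.** Under the hypotheses of Theorem 1, suppose that $x_k\not\to x_*$. Then there is an integer $N\ge1$ such that, for every $k\ge N$,
$$\min_{1\le j\le N}q_{k+j}\le\frac{q_k}2\qquad\text{or}\qquad q_k\le N\sum_{j=0}^N(1+b_{k+j}). \tag{12}$$

*Proof.* The iterates are bounded and $\|g_k\|\ge c$. From $0\ge f(x_{k+1})-f(x_k)\ge g_k^Ts_k+m\|s_k\|^2/2$ and (2), we have $g_k^Tu_k\to0$ and $s_k\to0$.

*Step 1: a limit sequence.* Suppose that for every $N$ both inequalities in (12) fail at some $k=k(N)\ge N$. Put $\Lambda=q_{k(N)}$. Then $\Lambda\to\infty$. For each fixed $j\ge0$ we have $b_{k+j}/\Lambda\to0$, and $q_{k+j}/\Lambda$ is bounded by (11).

Along a diagonal subsequence, $x_k\to\bar x$ and, for all $i$ and all $j\ge0$,
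$$u_{k+j}\to u^j,\qquad \frac{[D_{k+j}]_i}\Lambda\to\Delta_i^j\in[0,\infty],\qquad \frac{[D_{k+j}]_i[u_{k+j}]_i^2}\Lambda\to p_i^j<\infty.$$
We have $q^j:=\sum_ip_i^j\ge1/2$, and we put $w_i^j=p_i^j/q^j$. With $A=G(\bar x)$,
$$g(\bar x)\ne0,\qquad g(\bar x)^Tu^j=0,\qquad z_{k+j}\to z^j=\frac{Au^j}{(u^j)^TAu^j}.$$

*Step 2: the limit direction becomes constant.* The matrices $B_{k+j}$ and $D_{k+j}$ have the same diagonal. Write the $i$-th coordinate part of $u_{k+j}$ as $u_{k+j}$ minus its other coordinate parts, and apply the triangle inequality in the $B_{k+j}$-norm. Since $b_{k+j}/\Lambda\to0$, in the limit
$$\sqrt{p_i^j}\le\sum_{l\ne i}\sqrt{p_l^j}.$$
Hence $w_i^j<1$.

Let $Z^j=\{i:\Delta_i^j=0\}$ and take $i\in Z^{j+1}$. By (4), both nonnegative terms in the expression (6) of $[F]_i$ are $o(\Lambda)$. The first gives $i\in Z^j$, and then the second gives $[z^j]_i=0$. Thus the sets $Z^j$ decrease. For $j\ge j_0$, say, they equal a fixed set $Z$, and $Au^j$ vanishes on $Z$.

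For $j\geq j_0$ consider $r^j=u^{j+1}-((z^j)^Tu^{j+1})u^j$. By (10), $r^j$ vanishes outside $Z$, while $Ar^j$ vanishes on $Z$. Therefore $(r^j)^TAr^j=0$, so $r^j=0$. This means
$$u^{j+1}=\pm u^j,\qquad |(z^j)^Tu^{j+1}|=1\qquad(j\ge j_0). \tag{13}$$
In case (b) this is already a contradiction, because the secant equation gives $y_k^Td_{k+1}=-s_k^Tg_{k+1}=0$ for all $k$.

*Step 3: a decreasing weighted trace.* Consider case (a). By (13), the numbers $t_i=[u^j]_i[z^j]_i$ do not depend on $j\ge j_0$. By (10) and $r^j=0$, we have $\|r_{k+j}\|^2_{D_{k+j+1}}=o(\Lambda)$. Hence $p_i^{j+1}$ is also the limit of $[D_{k+j+1}]_i[u_{k+j}]_i^2/\Lambda$, and (7) gives
$$p_i^{j+1}=p_i^j+\frac{q^j}{1-\phi}\big(\phi t_i^2-(a_i^j)^2\big),\qquad a_i^j=\phi t_i+(1-\phi)w_i^j.$$

Since $\phi<\phi^*$, we have $\phi(\sum|t_i|)^2<1$. Choose $\omega_i>|t_i|$ such that $\Omega=\sum\omega_i$ satisfies $\phi\Omega^2<1$. Then $\sum t_i^2/\omega_i\le\Omega$. As $\sum_ia_i^j=1$, the Cauchy–Schwarz inequality gives $\sum_i(a_i^j)^2/\omega_i\ge1/\Omega$. Consequently
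$$\sum_i\frac{p_i^{j+1}}{\omega_i}\le\sum_i\frac{p_i^j}{\omega_i}-\frac{1-\phi\Omega^2}{2(1-\phi)\Omega}\qquad\text{for all }j\ge j_0.$$
This is impossible for a nonnegative sequence. ∎

We can now prove Theorem 1.

*Proof.* Suppose that $x_k\not\to x_*$, and take $N$ from Lemma 3. Set $k_0=N$. If the first alternative in (12) holds at $k_l$, let $k_{l+1}$ be an index attaining that minimum. Otherwise let $k_{l+1}=k_l+N$. Iterating (11) at most $N$ times gives
$$q_k\le C\Big(q_{k_l}+\sum_{j=k_l}^k(1+b_j)\Big)\qquad(k_l\le k\le k_{l+1}). \tag{14}$$
So, under either alternative,
$$q_{k_{l+1}}\le\tfrac12q_{k_l}+C\sum_{j=k_l}^{k_{l+1}}(1+b_j).$$
Summing over $l<L$ gives $\sum_{l\le L}q_{k_l}\le CR_{k_L}$. Then (14) gives $\sum_{j\le k}q_j\le CR_k$ for all $k$. By (9), $T_k\le CR_k$, and Lemma 2 yields a contradiction. ∎

## 4 Loss of self correction above the threshold

Above the threshold, repeated projection and updating along one direction can inflate all the eigenvalues of $D_k$ at a geometric rate.

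**Lemma 4.** Let Assumptions 1 and 2 hold and let $\phi>\phi^*$. Then there exist a point $\bar x\ne x_*$, a unit vector $\bar u\perp g(\bar x)$, a diagonal pd matrix $D^*$ of trace one, and $\varrho>1$ such that
$$F(D^*,\bar u,\bar z)=\varrho D^*.$$
Here $A=G(\bar x)$, $\bar m=\bar u^TA\bar u$ and $\bar z=A\bar u/\bar m$. Moreover, no entry of $\bar u$ or $\bar z$ is zero.

*Proof.* By (3), there is an admissible pair $(\bar x,\bar u)$ for which the numbers $t_i=[\bar u]_i[\bar z]_i$ satisfy
$$\sqrt\phi\,\sum_i|t_i|>1. \tag{15}$$
This inequality survives small perturbations.

The points at which $g$ or $G^{-1}g$ lies on a coordinate axis form a closed nowhere dense set. For $g$ this holds because it is a local diffeomorphism, and for $G^{-1}g$ by Assumption 2. Move $\bar x$ slightly off this set, adjusting $\bar u$ to keep it orthogonal to $g(\bar x)$. Now none of the linear forms $[u]_i$, $[Au]_i$ vanishes identically on $g(\bar x)^\perp$. A further small change of $\bar u$ makes every $t_i$ nonzero.

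We look for $[D^*]_i=w_i/[\bar u]_i^2$, with $w_i>0$ and $\sum w_i=1$. By (7), the eigenvector equation is
$$(1-\phi)(\varrho-1)w_i+\big(\phi t_i+(1-\phi)w_i\big)^2-\phi t_i^2=0,\qquad i=1,\dots,n.$$
Each of these quadratics has a negative constant term. So it has exactly one positive root $w_i(\varrho)$, which is continuous in $\varrho$ and tends to zero as $\varrho\to\infty$. By (15),
$$\sum_iw_i(1)=\sum_i\frac{\sqrt\phi\,|t_i|-\phi t_i}{1-\phi}>1.$$
Hence $\sum_iw_i(\varrho)=1$ for some $\varrho>1$. Finally, rescale $D^*$ to have trace one. ∎

## 5 How to construct nonconvergent runs

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\phi^*<\phi<1$, and fix the Wolfe constants $\alpha,\beta$.

(a) For every $\mu\in(0,\beta]$ there is a nonempty open set of pairs $(x_0,B_0)$ from which every run with $\mu\le|\mu_k|\le\beta$ for all $k$ converges to a nonstationary point. Among these runs, those with all $\mu_k>0$, for example $\mu_k\equiv\mu$, satisfy the strong Wolfe conditions.

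(b) If $\beta\ge1/2$, there is a nonempty open set of pairs $(x_0,B_0)$ from which the run with $\lambda_k\equiv1$ satisfies the strong Wolfe conditions at every step and converges to a nonstationary point.

Part (b) covers every line search that first tries the unit step and accepts it when the strong Wolfe conditions hold. It includes the values $\alpha=10^{-4}$, $\beta=0.9$ used in [6].

The proof rests on a feedback. When $D_k$ is large, the secant equation makes $d_{k+1}$ almost parallel to $s_k$. Near the data of Lemma 4, this in turn makes $D_{k+1}$ and its successors larger still. We fix those data from now on.

Since (4) is unchanged when $u_k$ and $z_k$ both change sign, we now take $u_k=\pm s_k/\|s_k\|$ with $u_k^Tu_{k-1}\ge0$. We call $(x_{k+1},u_k,G_k,D_k)$ the *state* of index $k$. It determines $B_{k+1}$ through (4). The state of index $0$ may be prescribed freely, with $mI\preceq G_0\preceq MI$.

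**Remark 3.** Let the columns of $V$ be an orthonormal basis of $z^\perp$, and put
$$\Pi_z=VV^T,\qquad E(D,u,z)=V\big(V^T\Psi(D,u,z)V\big)^{-1}V^T.$$
The map $E$ is smooth and homogeneous of degree $-1$ in $D$. By (5), $\phi\|v\|_D^2\le v^T\Psi v\le\|v\|_D^2$ on $z^\perp$. Hence
$$\frac{\Pi_z}{\lambda_{\max}(D)}\preceq E\preceq\frac{\Pi_z}{\phi\,\lambda_{\min}(D)}. \tag{16}$$
As $B_{k+1}u_k=m_kz_k$, the vector $u_k$ is $B_{k+1}$-orthogonal to $z_k^\perp$. Therefore $B_{k+1}^{-1}=u_ku_k^T/m_k+E_k$, where $E_k=E(D_k,u_k,z_k)$.

**Remark 4.** Put
$$\nu_k=g_{k+1}^Tu_k,\qquad h_k=g_{k+1}^TE_kg_{k+1},\qquad \sigma_k=|g_k^Tu_k|.$$
By the definition of $\mu_k$,
$$|\nu_k|=|\mu_k|\sigma_k,\qquad\|s_k\|=(1-\mu_k)\sigma_k/m_k. \tag{17}$$
If $\nu_k\ne0$, put $\xi_k=m_kE_kg_{k+1}/\nu_k$. Remark 3 gives
$$d_{k+1}=-\frac{\nu_k}{m_k}(u_k+\xi_k),\qquad -g_{k+1}^Td_{k+1}=\frac{\nu_k^2}{m_k}+h_k. \tag{18}$$
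If moreover $\|\xi_k\|\le1/2$, it follows that
$$\|u_{k+1}-u_k\|\le2\|\xi_k\|,\qquad \sqrt{m_kh_k}\le\sigma_{k+1}\le|\nu_k|+2\|g_{k+1}\|\,\|\xi_k\|. \tag{19}$$
For the lower bound we used $\|d_{k+1}\|\le2|\nu_k|/m_k$ and $\nu_k^2/m_k+h_k\ge2|\nu_k|\sqrt{h_k/m_k}$.

**Lemma 5.** Fix $\beta\in(0,1)$ and $R\ge1$. Let $\varepsilon>0$ be sufficiently small, $0<\mu\le\beta$ and $\Lambda\ge(\mu\varepsilon)^{-2}$. Suppose that
$$\begin{gathered}\|x_1-\bar x\|+\|u_0-\bar u\|+\|G_0-A\|\le R\varepsilon,\\ R^{-1}\Lambda D^*\preceq D_0\preceq R\Lambda D^*,\qquad|\nu_0|\ge R^{-1}\mu\Lambda^{-1/2},\end{gathered} \tag{20}$$
and that $\mu\le|\mu_k|\le\beta$ for $1\le k\le N$. Then, for $0\le k\le N$,
$$\|x_{k+1}-\bar x\|+\|u_k-\bar u\|+\|G_k-A\|\le C\varepsilon, \tag{21}$$
$$R^{-1}\Lambda\varrho^{3k/4}D^*\preceq D_k\preceq R\Lambda\varrho^{5k/4}D^*, \tag{22}$$
$$|\nu_k|\ge c\mu\Lambda^{-1/2}\varrho^{-5k/8},\qquad\|\xi_k\|\le C\varepsilon\varrho^{-k/8}. \tag{23}$$
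Moreover, $\sum_{k=0}^N|\nu_k|+\sum_{k=1}^N\|s_k\|\le C\varepsilon$. The constants and the smallness required of $\varepsilon$ are independent of $N,\mu,\Lambda$, and the constants are independent of $\varepsilon$.

*Proof.* Choose a compact neighbourhood $\mathcal N$ of $(\bar x,\bar u,\bar z)$ on which
$$\varrho^{3/4}D^*\preceq F(D^*,u,z)\preceq\varrho^{9/8}D^*,\qquad\|\Pi_zg(x)\|\ge c.$$
The last condition can be met because $g(\bar x)\ne0$ is orthogonal to $\bar u$, while $\bar z^T\bar u=1$.

Suppose that $(x_{k+1},u_k,z_k)\in\mathcal N$ for all $k\le j$, where $j\le N$. This holds for $j=0$ by (20). We derive the estimates up to $j$, with constants independent of $j$.

The diagonal of the last term in (4) is at most $MI$, and $MI\preceq(\varrho^{5/4}-\varrho^{9/8})\Lambda D^*$ for small $\varepsilon$. Since $F$ is order preserving and homogeneous, (22) follows for $k\le j$. By (16),
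$$\|E_kg_{k+1}\|\le C\Lambda^{-1}\varrho^{-3k/4},\qquad h_k\ge c\Lambda^{-1}\varrho^{-5k/4}.$$

The first bound in (23) holds at $k=0$ by (20). Whenever it holds at an index $k\le j$,
$$\|\xi_k\|\le C\mu^{-1}\Lambda^{-1/2}\varrho^{-k/8}\le C\varepsilon\varrho^{-k/8}\le1/2.$$
If $k<N$, then (17) and (19) give $|\nu_{k+1}|\ge\mu\sqrt{mh_k}$. This is the first bound at $k+1$, with a constant that does not depend on the one used at $k$. So (23) holds for $k\le j$.

For $k\le j$ with $k<N$, (17) and (19) also give
$$|\nu_{k+1}|\le\beta\big(|\nu_k|+C\|\xi_k\|\big),\qquad\|s_{k+1}\|\le C\big(|\nu_k|+\|\xi_k\|\big).$$
We have $|\nu_0|\le C\varepsilon$, because $g(\bar x)^T\bar u=0$, and $\sum\|\xi_k\|\le C\varepsilon$. Hence the sums of $|\nu_{k+1}|$, $\|s_{k+1}\|$ and $\|u_{k+1}-u_k\|$ over these indices are at most $C\varepsilon$.

As $G$ is locally Lipschitz, (21) holds up to the index $\min(j+1,N)$. For small $\varepsilon$ the corresponding triple lies in $\mathcal N$, which completes the induction. ∎

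For unit steps, the bounds on $\mu_k$ have to be proved. This is the content of the next lemma, whose proof is in the Appendix. Put
$$\zeta_k=\frac{\nu_k^2}{m_kh_k},\qquad\hat D_k=\frac{D_k}{T_k},\qquad\bar\mu=\frac1{1+\sqrt\varrho}<\frac12.$$

**Lemma 6.** Fix $R\geq1$, and let $\mu=\bar\mu/2$ and $\Lambda=(\mu\varepsilon)^{-2}$, with $\varepsilon$ sufficiently small. Suppose that (20) holds and that
$$\|\hat D_0-D^*\|+|\zeta_0-\sqrt\varrho|\le R\varepsilon. \tag{24}$$
If $\lambda_k=1$ for all $k\ge1$, then
$$\|\hat D_k-D^*\|+|\zeta_k-\sqrt\varrho|+|\mu_k-\bar\mu|\le C\varepsilon\qquad(k\ge1),$$
with $C$ independent of $\varepsilon$. In particular, Lemma 5 applies for every $N$, with $\beta=1/2$.

We can now prove Theorem 2.

*Proof.* Whenever Lemma 5 applies for every $N$, the steps are summable and the limit lies within $C\varepsilon$ of $\bar x$. For small $\varepsilon$ it is nonstationary.

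For a step whose endpoints are within $C\varepsilon$ of $\bar x$, Taylor's formula gives
$$f(x_{k+1})-f(x_k)=g_k^Ts_k+\tfrac12(1+O(\varepsilon))\,y_k^Ts_k=\Big(\frac{1+\mu_k}2+O(\varepsilon)\Big)g_k^Ts_k.$$
So the first Wolfe condition holds if $\mu_k>0$ and $\varepsilon$ is small. It remains to find the initial data.

(a) Take $\Lambda=(\mu\varepsilon)^{-2}$ and
$$x_0=\bar x-\varepsilon\bar u,\qquad B_0=\Lambda\,(g_0g_0^T+I-\bar u\bar u^T).$$
Then $-g_0^T\bar u\in[m\varepsilon,M\varepsilon]$, so $B_0$ is pd. Since $B_0\bar u=\Lambda(g_0^T\bar u)g_0$, the direction $d_0$ is a positive multiple of $\bar u$. The diagonal entries of $B_0/\Lambda$ lie between two positive constants, because all $|[\bar u]_i|<1$.

By (17), every first step with $\mu\le|\mu_0|\le\beta$ therefore gives (20), with $R$ independent of $\varepsilon$. By continuity, the same holds with $2R$ for all pairs in a neighbourhood of $(x_0,B_0)$. Apply Lemma 5.

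(b) Take $\mu,\Lambda$ as in Lemma 6 and put $\bar h=g(\bar x)^TE(D^*,\bar u,\bar z)g(\bar x)>0$. Prescribe the state
$$u_0=\bar u,\quad G_0=A,\quad D_0=\Lambda D^*,\quad x_1=\bar x+\ell\bar u,\qquad\ell=\Big(\frac{\sqrt\varrho\,\bar h}{\bar m\Lambda}\Big)^{1/2}.$$
Here $\ell$ is a constant multiple of $\varepsilon$. We have $\nu_0=\bar m\ell(1+O(\varepsilon))$ and $h_0=\Lambda^{-1}\bar h(1+O(\varepsilon))$. So (20) and (24) hold, and Lemma 6 applies to the unit step run started at the pair $(x_1,B_1)$.

By Lemmas 5 and 6, the state of index $1$ satisfies (20) and (24) with strict inequalities, for a larger $R$ independent of $\varepsilon$. This state and $\mu_1$ depend continuously on $(x_1,B_1)$. Hence, for small $\varepsilon$, every nearby pair has a strong Wolfe unit step followed by a state to which Lemma 6 applies. Renumbering the iterations gives the required open set. ∎

## 6 The threshold on quadratic functions

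Let $f(x)=\frac12x^TAx-b^Tx$ with $A$ pd. Define
$$\gamma=\max\frac{|v^TAv'|}{\|v\|_A\|v'\|_A},$$
where $v,v'$ range over nonzero vectors spanned by disjoint sets of columns of $U$. This is the strengthened Cauchy–Schwarz constant of multilevel preconditioning [9], maximized over all splittings of the columns. We have $0\le\gamma<1$, and $\gamma=0$ exactly when $A\in\mathcal L$.

**Theorem 3.** For such a quadratic, $\phi^*=1-\gamma^2$.

*Proof.* Every unit vector $u$ is admissible in (3) for some $x$. Split $u=v+v'$ into parts with disjoint supports, and put $a=\|v\|_A$, $a'=\|v'\|_A$. Then
$$\sum_i\big|[u]_i[Au]_i\big|\ge(v-v')^TAu=a^2-a'^2,$$
with equality for the splitting given by the signs of $[u]_i[Au]_i$.

Write $v^TAv'=-\theta aa'$, with $|\theta|\le\gamma$. Then $u^TAu=a^2+a'^2-2\theta aa'$, and
$$(u^TAu)^2=(1-\theta^2)(a^2-a'^2)^2+\big(\theta(a^2+a'^2)-2aa'\big)^2.$$
The splitting by signs gives $\phi^*\ge1-\gamma^2$. Conversely, take a pair with $\theta=\gamma$ and rescale its two vectors so that $a>a'\geq0$ and $2aa'=\gamma(a^2+a'^2)$. This gives $\phi^*\le1-\gamma^2$. ∎

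**Corollary 1.** Fix $n\ge2$, the algebra $\mathcal L$, the bounds $0<m<M$, the Wolfe constants and $\phi\in(0,1)$. Algorithm 1 reaches or converges to $x_*$ for all $f$ satisfying Assumption 1, all initial data and all Wolfe steps if and only if
$$\phi\le\frac{4Mm}{(M+m)^2}.$$

*Proof.* If $\phi\le1/K$, then (4) and (8) give $T_{k+1}\le T_k+M$, and Lemma 2 applies. Otherwise take
$$U^TAU=\frac12\begin{pmatrix}M+m&m-M\\m-M&M+m\end{pmatrix}\oplus mI_{n-2}.$$
Then $\gamma\ge(M-m)/(M+m)$, so $\phi^*\le1/K<\phi$, and Theorem 2 applies. ∎

**Remark 5 (examples).** Take $U=I$ and
$$A=\begin{pmatrix}5&-4\\-4&5\end{pmatrix},$$
whose condition number is $9$. Then $\phi^*=9/25$. Lemma 4 holds with $\bar u=(2,1)^T/\sqrt5$, with $D^*$ having diagonal $(1/5,4/5)$, and with $\varrho=\frac12+\frac{25}{18}\phi$.

For $U=I$ and $A=\operatorname{tridiag}(-1,2,-1)$, the splitting into odd and even indices gives $\gamma\ge\cos\frac\pi{n+1}$. Since always $\phi^*\ge1/K$, we obtain $\phi^*=\sin^2\frac\pi{n+1}$.

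**Remark 6 (the choice $B_0=I$).** Let $f$ be quadratic and $\phi>\phi^*$. Take $\bar u$ from Lemma 4, choose $x_0$ with $g_0=-\bar u$, and put $\bar x=x_0+\bar u/\bar m$. Then $g(\bar x)=\bar z-\bar u$ is orthogonal to $\bar u$, and it is nonzero by (15). So this $\bar x$ can be used in Lemma 4.

With $B_0=\Lambda I$ and $\mu_k\equiv\mu\le\varepsilon$, condition (20) holds, and Lemma 5 gives a nonstationary limit. The same iterates are generated on $f/\Lambda$ from $B_0=I$. Each step is $1-\mu$ times the exact one, and $\mu>0$ can be arbitrarily small if $\Lambda$ is large enough.

## 7 Conclusions and future works

For a fixed algebra and $0<\phi<1$, under Assumptions 1 and 2, the number (3) separates the Secant methods that converge with every Wolfe line search from those that can stall. Above it, some safeguard such as the adaptive condition of [6] is necessary.

We have not decided the single value $\phi=\phi^*$, except when it equals $4Mm/(M+m)^2$, where Corollary 1 gives convergence. Our nonconvergent runs start from a matrix whose projection is large compared with the Hessian. It would be interesting to know whether a well scaled start can be drawn into the same regime.

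## Appendix: proof of Lemma 6

Define $\eta_k$ by $1+\eta_k=(m_{k+1}/m_k)\|u_k+\xi_k\|^2$. For a unit step, (18) gives
$$g_{k+1}^Ts_{k+1}=-h_k(1+\zeta_k),\qquad y_{k+1}^Ts_{k+1}=m_{k+1}\|s_{k+1}\|^2=(1+\eta_k)\zeta_kh_k.$$
Adding these, $g_{k+2}^Ts_{k+1}=-h_k(1-\eta_k\zeta_k)$. Therefore
$$\mu_{k+1}=\frac{1-\eta_k\zeta_k}{1+\zeta_k},\qquad\zeta_{k+1}\zeta_k=\frac{h_k}{h_{k+1}}\,\frac{(1-\eta_k\zeta_k)^2}{1+\eta_k}. \tag{25}$$

We prove by induction on $N$ that
$$|\zeta_k-\sqrt\varrho|\le\sqrt\varepsilon\quad(0\le k\le N),\qquad\mu\le\mu_k\le\tfrac12\quad(1\le k\le N).$$
The case $N=0$ follows from (24). Assume the claim for $N$. Call a sequence indexed by $0\le k\le N+1$ *slow* if the sum of the norms of its increments is $O(\varepsilon)$. All constants below are independent of $N$.

*Step 1: the next step is admissible.* Apply Lemma 5 with $\beta=1/2$. For $k\le N$, (18) and (19) give $\|s_{k+1}\|\le2|\nu_k|/m$ and $\|u_{k+1}-u_k\|\le2\|\xi_k\|$. The Lipschitz property gives $\|G_1-G_0\|=O(\varepsilon)$, and $\|G_{k+1}-G_k\|\le C(\|s_k\|+\|s_{k+1}\|)$ for $k\ge1$.

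So $x_{k+1},u_k,G_k,z_k,m_k$ are slow, and $\sum_{k\le N}|\eta_k|=O(\varepsilon)$. By (25),
$$\mu_{N+1}=\bar\mu+O(\sqrt\varepsilon)\in[\mu,1/2].$$
Thus Lemma 5 holds up to $N+1$. By (22), the sequence $\pi_k=(u_k,z_k,m_k/T_k)$ is slow and stays within $O(\varepsilon)$ of $\bar\pi=(\bar u,\bar z,0)$.

*Step 2: $\hat D_k$ is slow.* For $\pi=(u,z,\tau)$, let $\Theta(D,\pi)$ be the trace of $F(D,u,z)+\tau\operatorname{diag}(zz^T)$. Let $\Gamma(D,\pi)$ be this matrix divided by its trace. By (4),
$$\hat D_{k+1}=\Gamma(\hat D_k,\pi_k),\qquad\Theta_k:=\Theta(\hat D_k,\pi_k)=T_{k+1}/T_k.$$
Also $\Gamma(D^*,\bar\pi)=D^*$ and $\Theta(D^*,\bar\pi)=\varrho$.

Let $J$ be the Jacobian of $F(\cdot,\bar u,\bar z)$ at $D^*$. Both terms in (5) are order preserving, so
$$J_{il}\ge\phi\big(\delta_{il}-[\bar z]_i[\bar u]_l\big)^2.$$
All off-diagonal entries of $J$ are positive by Lemma 4. Some diagonal entry is positive too, since $\sum_i[\bar z]_i[\bar u]_i=1$ and $n\ge2$. Hence $J$ is primitive. Homogeneity gives $JD^*=\varrho D^*$. By the Perron–Frobenius theorem, $\varrho$ is simple and all other eigenvalues of $J$ have smaller modulus.

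On diagonal matrices of trace zero, the derivative of $\Gamma(\cdot,\bar\pi)$ at $D^*$ is
$$X\mapsto\big(JX-\operatorname{tr}(JX)D^*\big)/\varrho.$$
Its eigenvalues are those other eigenvalues divided by $\varrho$. So there are a norm $\|\cdot\|_*$ and $\vartheta<1$ such that
$$\|\Gamma(D,\pi)-\Gamma(D',\pi')\|_*\le\vartheta\|D-D'\|_*+C\|\pi-\pi'\|$$
for arguments near $(D^*,\bar\pi)$ with $\operatorname{tr}D=\operatorname{tr}D'=1$.

Comparing with $(D^*,\bar\pi)$ shows inductively that $\hat D_k=D^*+O(\varepsilon)$ for $k\le N+1$. Comparing consecutive indices and summing shows that $\hat D_k$ is slow.

*Step 3: $\zeta_k$ does not drift.* The quantities $\Theta_k$ and $T_kh_k=g_{k+1}^TE(\hat D_k,u_k,z_k)g_{k+1}$ are smooth functions of slow sequences, and are bounded away from zero. So their logarithms are slow, and $\Theta_k=\varrho+O(\varepsilon)$.

Since $h_k/h_{k+1}=\Theta_k\,T_kh_k/(T_{k+1}h_{k+1})$, the second identity in (25) shows that $a_k=\log\zeta_k-\frac12\log\Theta_k$ satisfies
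$$\sum_{k=0}^N|a_{k+1}+a_k|=O(\varepsilon).$$
As $a_0=O(\varepsilon)$, we obtain $a_k=O(\varepsilon)$ for $k\le N+1$. Hence $|\zeta_k-\sqrt\varrho|\le C\varepsilon\le\sqrt\varepsilon$, which completes the induction.

The bounds on $\hat D_k$ and $\zeta_k$ have been proved along the way, and (25) gives $\mu_k=\bar\mu+O(\varepsilon)$. ∎
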